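# One-Step Contrastive Divergence Is Optimal, and Longer Chains Call for a Time-Origin Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) with a reversible chain is known to be the exact gradient of a game in which a discriminator guesses the direction of time. This identity does not say whether the game makes good use of the chain. In this paper, we extend it to games in which the discriminator guesses where along the chain the data sample lies, and we determine how far each game is from optimal. Specifically, for smooth bounded models we find the exact local minimax risk of learning with $k$ black-box MCMC steps per data sample, over a class of learners that includes CD and persistent CD. CD-1 attains this risk. For $k\ge2$, CD-$k$ never does, and it can lose a factor approaching $2$. One of the new games needs no tuning and loses a factor of at most $1.113$ whenever $k$ is odd or the chain has nonnegative spectrum. A three-stage learner attains the optimum for every $k$. As a byproduct, we obtain the exact worst-case risk for a given spectral gap, over all black-box learners.

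## 1 Introduction

Many statistical models, including Markov random fields and restricted Boltzmann machines, are specified only up to a normalizing constant. They are commonly fitted by comparing the data with states produced by Markov chain Monte Carlo (MCMC). Monte Carlo maximum likelihood (Geyer, 1994) and persistent CD (Tieleman, 2008) spend their MCMC steps on a few long chains. CD-$k$ (Hinton, 2002) runs $k$ steps from each data sample.

Yair & Michaeli (2021) gave the CD update an exact meaning. For a reversible chain, it is the gradient of the loss of a discriminator that must tell the chain from its time reversal. Olmin et al. (2024) proved a converse, namely that conditional and ranking noise contrastive estimation (NCE) are instances of CD.

The accuracy of these methods has been studied separately. For exponential families, Jiang et al. (2018) proved that CD is consistent when $k$ is large enough. Glaser et al. (2024) obtained the parametric rate, and showed that averaged CD is within a factor $4$ of the Cramér–Rao bound when $k$ grows like $\log n$. With independent noise samples, ranking NCE becomes efficient as their number grows (Ma & Collins, 2018), and NCE improves on Monte Carlo maximum likelihood (Riou-Durand & Chopin, 2018). None of these results identifies the best accuracy that a fixed number of MCMC steps allows.

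In this paper, we find that accuracy and compare the games with it. We first embed the time-reversal game in a family of *time-origin games*, whose gradients we compute for any invariant chain (Observation 1). We then show that, with a reversible transition operator $P$ and $k$ steps per sample, the optimal asymptotic covariance is the inverse of

$$
J_k=\mathbb E\big[s\,(\beta_k(P)s)^\top\big],\qquad \beta_k(\lambda)=\frac{k(1-\lambda)}{k(1-\lambda)+1+\lambda},\tag{1}
$$

where $s$ is the score of the model (Observation 3). The time-reversal game achieves (1) with $(1-\lambda^k)/2$ in place of $\beta_k(\lambda)$. It is therefore optimal precisely when $k=1$. For longer chains, a time-origin game reduces the worst-case loss from a factor $2$ to a factor $(2+\sqrt6)/4<1.113$ (Observation 4). The model need not be an exponential family, and the chain may mix slowly.

The bound (1) holds for each individual model and sampler, over learners that run their chains near equilibrium. In the worst case over samplers with a given spectral gap, we also remove this restriction on the learner (Observation 5).

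## 2 Background

### 2.1 The Time-Reversal Derivation of CD

Consider a model $p_\theta(dx)\propto \exp(f_\theta(x))\,\mu(dx)$, where $\mu$ is a base probability measure, and write $s_\theta=\nabla_\theta f_\theta$. The data have distribution $p\ll\mu$. Let $q_\theta$ be a transition rule with stationary distribution $p_\theta$, and let $P_\theta z(x)=\int z(y)\,q_\theta(dy|x)$. CD-$k$ descends along

$$
\mathrm{CD}_k(\theta)=\mathbb E_{p}\big[P_\theta^k s_\theta-s_\theta\big].
$$

In the game of Yair & Michaeli (2021), a chain of $k$ steps starts at a data sample and is shown in one of its two orders. Their Observation 3 states that if $q_\theta$ is reversible and is held fixed during differentiation, then the gradient of the discriminator's cross-entropy is $\frac12\mathrm{CD}_k(\theta)$.

### 2.2 Learning With a Budget of MCMC Steps

A learner that can integrate against $\mu$ needs no sampler. To measure the value of MCMC steps, we therefore borrow an idea of Kong et al. (2003) and treat $\mu$ as unknown.

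An *instance* is a triple $\mathcal I=(\theta^*,\mu,q)$ in which each $q_\theta$ is reversible with respect to $p_\theta$. A *learner with budget $k$* knows $f$ and the parameter set $\Theta$, and receives $n$ independent samples from $p=p_{\theta^*}$. It makes at most $kn$ calls to the sampler and outputs an estimate $\hat\theta_n$. In call $i$, it chooses a parameter $\vartheta_i\in\Theta$ and a state $U_i$, and receives a draw from $q_{\vartheta_i}(\cdot|U_i)$. These choices may be adaptive and randomized.

Write $s=s_{\theta^*}$, $P=P_{\theta^*}$ and $\langle a,b\rangle=\mathbb E_p[ab^\top]$. The operator $P$ is a self-adjoint contraction of $L^2(p)$, and functions of $P$ are defined by the spectral theorem. Let $\|\cdot\|$ be the operator norm on bounded functions. Our statistical results assume the following.

* **(A1)** The state space is a Borel subset of $\mathbb R^\nu$, and $\Theta\subset\mathbb R^d$ is a closed ball with $\theta^*$ in its interior. The function $f$ is twice continuously differentiable in $\theta$, and it is bounded together with both derivatives.
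* **(A2)** $\|P_\theta-P_{\theta'}\|\le L|\theta-\theta'|$ on $\Theta$.
* **(A3)** $I+P_\theta$ is invertible on bounded functions, and $\sup_\theta\|(I+P_\theta)^{-1}\|<\infty$.
* **(A4)** $\langle s,(I-P)s\rangle$ is positive definite.

Assumption (A3) is a form of aperiodicity. By a Neumann series, it holds if the holding probabilities are bounded below, or if the chains are uniformly ergodic with common constants. For an ergodic chain, (A4) says that the Fisher information $F=\mathrm{Cov}_p(s)$ is nonsingular. Since $\beta_k(\lambda)\ge\beta_1(\lambda)=(1-\lambda)/2$, it implies $J_k\succ0$.

The distance from $\mathcal I$ to $\mathcal I'=(\theta',\mu',q')$ is $|\theta^*-\theta'|+\|\mu-\mu'\|_{\rm TV}+\sup_\theta\|P_\theta-P'_\theta\|$. The *local risk* of a learner at $\mathcal I$, in a direction $v\ne0$, is

$$
R(v)=\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{\mathrm{dist}(\mathcal I',\mathcal I)\le M/\sqrt n}\mathbb E_{\mathcal I'}\min\Big\{M,\ n\big(v^\top(\hat\theta_n-\theta')\big)^2\Big\}.\tag{2}
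$$

This is the usual local minimax criterion. The supremum prevents a learner from succeeding by guessing the instance.

We call a learner an *equilibrium learner* if, under $\mathcal I$ and for every bounded measurable $z$,

$$
\frac1n\sum_i|\vartheta_i-\theta^*|\to0
\qquad\text{and}\qquad
\frac1n\sum_i\big(z(U_i)-\mathbb E_pz\big)\to0\tag{3}
$$

in probability. Whenever the first limit holds, CD with a fixed number of passes over the data satisfies the second. So does persistent CD with a fixed number of uniformly ergodic chains (App. E).

## 3 An Optimal Use of the Chain

In Sec. 3.1 we introduce the new games, and in Sec. 3.2 we compute their risk. Sec. 3.3 gives the optimal risk, and Sec. 3.4 compares the two.

### 3.1 From Time Reversal to Time Origin

Guessing the direction of a chain amounts to guessing which of its two endpoints is the data sample. We now allow the sample to lie anywhere.

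Fix a probability vector $w=(w_0,\dots,w_k)$ and a generator parameter $\vartheta$. Draw a label $Y\sim w$ and a data sample $X_Y\sim p$. From $X_Y$, run $k-Y$ steps of $q_\vartheta$ forward and, independently, $Y$ steps of the time-reversed rule $q_\vartheta^\dagger$ backward. For a reversible chain, $q^\dagger_\vartheta=q_\vartheta$. The discriminator sees $X=(X_0,\dots,X_k)$ and must guess $Y$.

The two-sided construction is that of the serial test of Besag & Clifford (1989). We combine it with a softmax discriminator, as in ranking NCE:

$$
D_\theta(j|X)=\frac{w_j\exp\big(f_\theta(X_j)-f_\vartheta(X_j)\big)}{\sum_iw_i\exp\big(f_\theta(X_i)-f_\vartheta(X_i)\big)},
\qquad \ell_w(\theta;\vartheta)=-\mathbb E\log D_\theta(Y|X).
$$

Let $\mathrm{CD}_{-j}$ denote the CD-$j$ direction of the reversed rule.

**Observation 1.** *Let $f$ satisfy (A1), and let $q_\vartheta$ be any transition rule with stationary distribution $p_\vartheta$. Then $D_\theta$ is the Bayes discriminator when $p=p_\theta$. For every $p\ll\mu$,*

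$$
\nabla_\theta\ell_w(\theta;\vartheta)\big|_{\theta=\vartheta}
=\mathbb E\Big[\sum_jw_js_\vartheta(X_j)-s_\vartheta(X_Y)\Big]
=\sum_{i,j}w_iw_j\,\mathrm{CD}_{j-i}(\vartheta).\tag{4}
$$

*Proof.* Let $\mathbb S$ be the law of the stationary chain. Under $\mathbb S$, the future and the past are independent given $X_j$, and they follow $q_\vartheta$ and $q_\vartheta^\dagger$. Hence

$$
\mathbb P(Y=j,X\in dx)=w_j\frac{dp}{dp_\vartheta}(x_j)\,\mathbb S(dx),
$$

and Bayes' rule gives the first claim. The gradient of $-\log D_\theta(Y|X)$ is $\sum_jD_\theta(j|X)s_\theta(X_j)-s_\theta(X_Y)$, and $D_\vartheta(j|X)=w_j$. Finally, given $Y=i$, the mean of $s_\vartheta(X_j)-s_\vartheta(X_i)$ is $\mathrm{CD}_{j-i}(\vartheta)$. ∎

From now on, chains are reversible. Two priors play a special role, together with their mixtures:

$$
\mathbf e=\big(\tfrac12,0,\dots,0,\tfrac12\big),\qquad
\mathbf u=\tfrac1k\big(\tfrac12,1,\dots,1,\tfrac12\big),\qquad
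w^\sigma=\sigma\mathbf u+(1-\sigma)\mathbf e .
$$

The prior $\mathbf e$ gives the time-reversal game. In that case (4) equals $\frac12\mathrm{CD}_k$, which is the theorem of Yair & Michaeli.

### 3.2 The Risk of a Game

We play a game by taking one stochastic gradient step per data sample and averaging the iterates (Alg. 1 in App. A). For $w=\mathbf e$, this is averaged online CD-$k$. Define

$$
h_w(\lambda)=1-\sum_{i,j}w_iw_j\lambda^{|i-j|},\qquad H_w=\langle s,h_w(P)s\rangle .
$$

As the model may be nonconvex, our upper bounds are local. We say that $\Theta$ is *small for $H$* if $\operatorname{diam}\Theta\le c\,\lambda_{\min}(H)$. The constant $c>0$ is fixed in App. B, and depends only on $k$, $d$, $L$ and the bounds in (A1).

**Observation 2.** *If $H_w\succ0$ and $\Theta$ is small for $H_w$, then Alg. 1 is an equilibrium learner with budget $k$, and its risk is $R(v)=v^\top H_w^{-1}v$.*

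The reason is that $H_w$ is both the Jacobian of the mean update and the covariance of its noise. The proof in App. B follows the averaging argument of Polyak & Juditsky (1992).

### 3.3 The Best Possible Risk

We can now state our main result.

**Observation 3.** *Assume (A1)–(A4), and let $k\ge1$.*

*(i) Every equilibrium learner with budget $k$ has $R(v)\ge v^\top J_k^{-1}v$ for all $v$.*

*(ii) If $\Theta$ is small for $J_1$, then Alg. 2 is an equilibrium learner with budget $k$, and it has $R(v)=v^\top J_k^{-1}v$ for all $v$.*

Both parts rest on one decomposition of the score. Put $\rho=\frac{k-1}{k+1}$ and

$$
\psi=\frac1{k+1}\sum_{j\ge0}\rho^jP^js,\qquad g=k(I-P)\psi,\qquad m=(I+P)\psi .
$$

These functions are bounded, $g+m=s$, and $g=\beta_k(P)s$. Thus $g$ is the part of the score that the chain forgets quickly, and $m$ is the part that it remembers. By self-adjointness,

$$
\langle g,g\rangle+k\langle\psi,(I-P^2)\psi\rangle=\langle g,g\rangle+\langle g,m\rangle=J_k.\tag{5}
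$$

For the lower bound, we move $\theta^*$ and cancel the slow part of its effect by changing $\mu$. The data then reveal only $g$, and the change in $\mu$ must be detected through the sampler. Perturbing the law of two consecutive states is a standard route to information bounds for Markov chains (see Kessler et al., 2001). Here the perturbation must also be compatible with every parameter that the learner might query.

*Proof of Observation 3(i).* Let $\delta=J_k^{-1}v$, $a=\delta^\top m$ and $b_\theta=(I+P_\theta)^{-1}a$. Then $b_{\theta^*}=\delta^\top\psi$. By (A2), (A3) and the resolvent identity, $b_\theta$ is bounded and Lipschitz in $\theta$ in the supremum norm. For small $|t|$, define an instance $\mathcal I_t$ by

$$
\theta^*+t\delta,\qquad \mu_t\propto(1-ta)\mu,\qquad
q^t_\theta(dy|x)=\frac{1-tb_\theta(x)-tb_\theta(y)}{1-ta(x)}\,q_\theta(dy|x).
$$

The new rule has total mass one because $b_\theta+P_\theta b_\theta=a$. Its numerator is symmetric in $x$ and $y$, so it is reversible with respect to the new model, which is proportional to $(1-ta)p_\theta$. The instance $\mathcal I_t$ is at distance $O(|t|)$ from $\mathcal I$, and it still satisfies (A1)–(A4).

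At $t=0$, the score in $t$ of a data sample is the centered version of $\delta^\top s-a=\delta^\top g$. Since $\mathbb E_pg=0$, its Fisher information is $i_0=\delta^\top\langle g,g\rangle\delta$.

The score of a call at $(\theta,x)$ with answer $y$ is $P_\theta b_\theta(x)-b_\theta(y)$. Its Fisher information is

$$
V(\theta,x)=P_\theta(b_\theta^2)(x)-\big(P_\theta b_\theta(x)\big)^2 ,
$$

which is bounded, and Lipschitz in $\theta$ uniformly in $x$. Put $\bar V=\mathbb E_pV(\theta^*,\cdot)=\delta^\top\langle\psi,(I-P^2)\psi\rangle\delta$. By (3), $n^{-1}\sum_i(V(\vartheta_i,U_i)-\bar V)\to0$ in probability, and there are at most $kn$ calls. The van Trees inequality, in the form proved in App. C, and (5) now give

$$
R(v)\ge\frac{(v^\top\delta)^2}{i_0+k\bar V}=\frac{(v^\top\delta)^2}{\delta^\top J_k\delta}=v^\top J_k^{-1}v .\qquad∎
$$

For the upper bound, start a chain at a data sample $X_0$. Contrast the slow part with its average over the endpoints, and the fast part with its average over the whole chain:

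$$
Z^*=s(X_0)-\sum_j\mathbf e_j\,m(X_j)-\sum_j\mathbf u_j\,g(X_j).
$$

Since $\psi=\frac m2+\frac g{2k}$ and $P\psi=\frac m2-\frac g{2k}$, collecting the terms at each $X_j$ gives

$$
Z^*=g(X_0)-\sum_{j=1}^k\big(\psi(X_j)-P\psi(X_{j-1})\big).
$$

Under the stationary chain, the summands are martingale differences, each with covariance $\langle\psi,(I-P^2)\psi\rangle$. Therefore, by (5),

$$
\mathrm{Cov}(Z^*)=J_k,\qquad \mathrm{Cov}\big(Z^*,s(X_0)\big)=\langle g,s\rangle=J_k.\tag{6}
$$

Alg. 2 estimates $m$ from a vanishing fraction of the budget, and then takes one Newton step based on $Z^*$. App. D completes the proof of part (ii).

### 3.4 From CD-1 to Longer Chains

It remains to compare $H_w$ with $J_k$. Let $w^\star=w^\sigma$ with $\sigma=3-\sqrt6\approx0.55$.

**Observation 4.** *Assume (A1)–(A4).*

*(i) If $k=1$, then $H_{\mathbf e}=J_1$, so CD-1 is optimal. If $k\ge2$, then $0\prec H_{\mathbf e}\prec J_k$, so CD-$k$ is suboptimal in every direction.*

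*(ii) If $k$ is odd or $P$ has nonnegative spectrum, then*

$$
H_{\mathbf e}^{-1}\preceq2\,J_k^{-1}\qquad\text{and}\qquad H_{w^\star}^{-1}\preceq\frac{2+\sqrt6}{4}\,J_k^{-1}.
$$

*Neither constant can be lowered for these priors.*

The spectrum is nonnegative for random-scan Gibbs sampling, for the visible chain of a restricted Boltzmann machine, and for any reversible chain that holds with probability at least $\frac12$. Note that $w^\star$ depends on neither the model nor the sampler, and that its game uses exactly as many MCMC steps as CD-$k$.

*Proof.* Fix $|\lambda|<1$, and write $\beta=\beta_k(\lambda)$. Let $\Gamma=(\lambda^{|i-j|})_{i,j=0}^k$. This is the correlation matrix of a first-order autoregression, so it is positive definite. We have

$$
w^\beta=\frac{(1,\,1-\lambda,\dots,1-\lambda,\,1)}{k(1-\lambda)+1+\lambda},
$$

which are the classical best linear weights for estimating the mean of that process. Summing geometric series shows that every entry of $\Gamma(1,1-\lambda,\dots,1-\lambda,1)^\top$ is $1+\lambda$. So every entry of $\Gamma w^\beta$ is $1-\beta$, and for any prior $w$,

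$$
h_w(\lambda)=\beta-(w-w^\beta)^\top\Gamma(w-w^\beta).\tag{7}
$$

In particular, the deficit of $w^\sigma$ is

$$
E_\sigma:=\beta-h_{w^\sigma}(\lambda)=(\sigma-\beta)^2\,(\mathbf u-\mathbf e)^\top\Gamma(\mathbf u-\mathbf e).\tag{8}
$$

(i) We have $h_{\mathbf e}(\lambda)=(1-\lambda^k)/2$, which equals $\beta_1(\lambda)$ when $k=1$. If $k\ge2$, then $\mathbf u\ne\mathbf e$, so (8) gives $0<h_{\mathbf e}<\beta_k$ on $(-1,1)$. Both functions vanish at $1$.

By (A3), the range of $I+P$ is dense in $L^2(p)$, so $-1$ is not an eigenvalue. By (A4), the spectral measure of $v^\top s$ is not concentrated at $1$. It therefore gives positive mass to $(-1,1)$, which proves the strict inequalities.

(ii) Put $r=k\frac{1-\lambda}{1+\lambda}$, so that $\beta=\frac r{1+r}$. Under either hypothesis, $\lambda^k\le\exp(-2r)$. This is immediate if $\lambda^k\le0$, and for $\lambda>0$ it follows from $\log\lambda\le-2\frac{1-\lambda}{1+\lambda}$. Hence $1-\lambda^k\ge\frac{2r}{1+2r}\ge\beta$, which says that

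$$
E_0\le\beta/2 .
$$

Next, the function $\phi(r)=r-1+(1+r)\exp(-2r)$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''(r)=4r\exp(-2r)\le4r$. Thus $\phi(r)\le2r^3/3$, and by (8),

$$
E_1=\frac{E_0}{r^2}\le\frac{\phi(r)}{2(1+r)r^2}\le\frac\beta3 .
$$

Let $\sigma\in[0,1]$. If $\beta\ge\sigma$, then $\beta-\sigma\le(1-\sigma)\beta$, so $E_\sigma\le(1-\sigma)^2E_0$. If $\beta\le\sigma$, then $\sigma-\beta\le\sigma(1-\beta)$, so $E_\sigma\le\sigma^2E_1$. In both cases,

$$
E_\sigma\le\beta\max\Big\{\frac{(1-\sigma)^2}2,\ \frac{\sigma^2}3\Big\}.
$$

At $\sigma=3-\sqrt6$, both entries of the maximum equal $5-2\sqrt6$. We have shown that $h_{\mathbf e}\ge\beta_k/2$ and $h_{w^\star}\ge(2\sqrt6-4)\beta_k$, with the endpoints of the spectrum following by continuity. The spectral theorem and matrix inversion give the stated bounds.

For sharpness, take an exact sampler, so that only $\lambda=0$ contributes, and let $k\to\infty$. Then $\beta\to1$ and $E_\sigma\to(1-\sigma)^2/2$. ∎

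## 4 A Toy Example That Is the Worst Case

Consider a single spin $x\in\{\pm1\}$, with $f_\theta(x)=\theta x$, uniform $\mu$ and $\theta^*=0$. The sampler keeps its state with probability $\lambda\in[0,1)$, and otherwise draws from $p_\theta$. Here $F=1$ and $Ps=\lambda s$. The formulas above give the following risks for $k=20$.

| $\lambda$ | Optimum | CD-20 | Game with $w^\star$ |
|---|---|---|---|
| 0 | 1.05 | 2.00 | 1.15 |
| 0.5 | 1.15 | 2.00 | 1.22 |
| 0.9 | 1.95 | 2.28 | 1.95 |
| 0.99 | 10.95 | 10.98 | 11.86 |

When the chain barely moves, its endpoints carry almost all the information, and CD is slightly better than the untuned game. When it mixes, CD discards nearly half of the information.

On this example, a learner gains nothing by leaving equilibrium. This determines the worst-case risk for a given spectral gap. Write $\tau=\frac{1+\lambda}{1-\lambda}$.

**Observation 5.** *Suppose that (A1)–(A4) hold and that $P$ has norm at most $\lambda<1$ on the mean-zero functions in $L^2(p)$. Then the game with prior $w=w^{\beta_k(\lambda)}$ satisfies*

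$$
H_w^{-1}\preceq\Big(1+\frac\tau k\Big)F^{-1}.
$$

*Conversely, on the single spin, with any interval $\Theta$ around $0$, every learner with budget $k$ has $R(1)\ge1+\tau/k$, whether or not it satisfies (3).*

The factor $1+\tau/k$ is familiar from Monte Carlo maximum likelihood with one long chain. The point here is that short chains reach it, and that no adaptive choice of parameters and starting states improves it.

*Proof.* Let $\beta=\beta_k(\lambda)=(1+\tau/k)^{-1}$. The entries of $w$ are nonnegative, so $h_w(\lambda')\ge h_w(\lambda)$ whenever $|\lambda'|\le\lambda$. By (7), $h_w(\lambda)=\beta$. Since $h_w(1)=0$, we may center $s$, and we obtain $H_w\succeq\beta F$.

For the converse, let $\alpha_x=(1-\lambda)p_\theta(-x)$ be the probability of flipping the state $x$ at parameter $\theta$. Put $c_x=\sqrt{(1-\alpha_x)/\alpha_x}$ and $\kappa=1-\beta$. Let $\mathcal I_t$ have true parameter $t$, base measure proportional to $\exp(-t\kappa x)$, and flip probabilities

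$$
\alpha_x^t=\alpha_x\exp\Big(\frac{2t\kappa\,x\,c_x}{c_++c_-}\Big).
$$

Then $\alpha^t_-/\alpha^t_+=\exp(2\theta-2t\kappa)$, which is detailed balance.

At $t=0$, a data sample has information $(1-\kappa)^2=\beta^2$. A call from either state has information $4\kappa^2/(c_++c_-)^2\le\kappa^2/(c_+c_-)$. As $\alpha_++\alpha_-=1-\lambda$,

$$
(c_+c_-)^2=1+\frac\lambda{\alpha_+\alpha_-}\ge1+\frac{4\lambda}{(1-\lambda)^2}=\tau^2 .
$$

So every call, at every parameter, has information at most $\kappa^2/\tau$. Since $k/\tau=\beta/(1-\beta)$, App. C gives $R(1)\ge(\beta^2+k\kappa^2/\tau)^{-1}=1/\beta$. ∎

## 5 Conclusion

The time-reversal game is the two-point case of a game that asks where a chain began. With one MCMC step per sample, it extracts all the information available to an equilibrium learner. With more steps it does not, and the exact optimum is given by (1).

Our statistical results are asymptotic and local, and they assume a well-specified model and a reversible sampler. The lower bounds concern black-box access, so they do not apply to methods such as pseudo-likelihood, which use the base measure explicitly. For learners that violate (3), we have determined the worst-case risk, but not the optimal risk of each instance.

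## References

Besag, J. and Clifford, P. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

Geyer, C. J. On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Stat. Soc. B*, 1994.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Glaser, P., Huang, K. H. and Gretton, A. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024. arXiv:2510.13438.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Hinton, G. E. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

Jiang, B., Wu, T.-Y., Jin, Y. and Wong, W. H. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.

Kessler, M., Schick, A. and Wefelmeyer, W. The information in the marginal law of a Markov chain. *Bernoulli*, 2001.

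Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B*, 2003.

Ma, Z. and Collins, M. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*, 2018.

Olmin, A., Lindqvist, J., Svensson, L. and Lindsten, F. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

Riou-Durand, L. and Chopin, N. Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.

Tieleman, T. Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*, 2008.

Yair, O. and Michaeli, T. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021. arXiv:2012.03295.

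## A Algorithms

**Algorithm 1 (time-origin game).** Fix a prior $w$, a point $\theta_0\in\Theta$, and step sizes $\eta_t=\eta\,t^{-2/3}$ with $\eta>0$. For $t=1,\dots,n$:

1. Draw $Y\sim w$, and let $X_Y$ be the $t$-th data sample.
2. Generate the other $k$ states by running $q_{\theta_{t-1}}$ outward from $X_Y$ in both directions.
3. Set $G_t=\sum_jw_js_{\theta_{t-1}}(X_j)-s_{\theta_{t-1}}(X_Y)$.
4. Set $\theta_t=\mathrm{Proj}_\Theta(\theta_{t-1}-\eta_tG_t)$.

Output $\hat\theta_n=\frac1n\sum_{t=1}^n\theta_{t-1}$.

**Algorithm 2 (optimal learner).** Split the data into three groups, of sizes $n_1=\lfloor n^{3/4}\rfloor$, $n_2=\lfloor n^{1/4}\rfloor$ and $n-n_1-n_2$.

1. Run Alg. 1 on the first group with one step per sample and $w=\mathbf e$. Call the output $\tilde\theta$, and put $\tilde s=s_{\tilde\theta}$.
2. From each sample $X_0$ of the second group, run $q_{\tilde\theta}$ for an independent number $T=T_1+T_2$ of steps. Here $T_1$ is uniform on $\{0,1\}$, and $T_2$ is independent with $\mathbb P(T_2=j)=(1-\rho)\rho^j$ for $j\ge0$. Partition $\mathbb R^\nu$ into cubes of side $n_2^{-1/(2\nu)}$. On each cube, let $\hat m$ be the average of $\tilde s(X_T)$ over the chains that start there, or $0$ if there are none. If the lengths sum to more than $kn_2$, skip this stage and set $\hat m=0$.
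3. From each sample $X_0$ of the third group, run $k$ steps of $q_{\tilde\theta}$ and compute
$$
Z=\tilde s(X_0)-\sum_j\mathbf e_j\,\hat m(X_j)-\sum_j\mathbf u_j\,(\tilde s-\hat m)(X_j).
$$
Let $\bar Z$ be the empirical mean of $Z$, and let $\hat A$ be its empirical cross-covariance with $\tilde s(X_0)$.

Output $\hat\theta_n=\tilde\theta+\hat A^{-1}\bar Z$, or $\tilde\theta$ if $\hat A$ is singular.

Both algorithms make at most $kn$ calls.

## B Derivation of the Risk of a Game

In this appendix and in App. D, fix $M$ and any sequence of instances $(\theta',\mu',q')$, indexed by $n$, within distance $\epsilon=M/\sqrt n$ of $\mathcal I$. Primes refer to these instances, and $p'=p'_{\theta'}$. Constants do not depend on $n$ or $t$.

It suffices to prove that $\sqrt n(\hat\theta_n-\theta')\Rightarrow\mathcal N(0,\Sigma)$ along every such sequence. Indeed, choosing a sequence that nearly attains the supremum in (2), and then letting $M\to\infty$, gives $R(v)=v^\top\Sigma v$.

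By (A1) and Taylor's theorem, every bounded $z$ satisfies

$$
\int z\,d(p'_\theta-p')=\mathrm{Cov}_{p'}(z,s_{\theta'})(\theta-\theta')+O\big(\|z\|_\infty|\theta-\theta'|^2\big).\tag{9}
$$

*Proof of Observation 2.* Write $H=H_w$, $\gamma=\lambda_{\min}(H)$ and $\Delta_t=\theta_t-\theta'$.

**Mean update.** Let $z_\theta=h_w(P'_\theta)s_\theta$. By (4), the mean update at $\theta$ is $\bar G(\theta)=-\int z_\theta\,dp'$. By stationarity, $\int z_\theta\,dp'_\theta=0$. Moreover, $z_\theta=h_w(P)s+O(|\theta-\theta'|+\epsilon)$ uniformly. So (9) gives

$$
|\bar G(\theta)-H(\theta-\theta')|\le C_0\big(|\theta-\theta'|+\epsilon\big)|\theta-\theta'|,\tag{10}
$$

where $C_0$ depends only on $k$, $d$, $L$ and the bounds in (A1). We choose it to be valid for all chain lengths up to $k$, and take $c=1/(4C_0)$ in the definition of smallness. For large $n$, we then have $(\theta-\theta')^\top\bar G(\theta)\ge\frac\gamma2|\theta-\theta'|^2$ on $\Theta$.

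**Size of the iterates.** The projection is nonexpansive and $G_t$ is bounded, so

$$
\mathbb E|\Delta_t|^2\le(1-\gamma\eta_t)\,\mathbb E|\Delta_{t-1}|^2+C\eta_t^2 .
$$

For large $t$, we have $\gamma\eta_t\le1$ and $\eta_{t-1}\le\eta_t(1+\gamma\eta_t/2)$. Induction then gives $\mathbb E|\Delta_t|^2=O(\eta_t)=O(t^{-2/3})$.

**Averaging.** Put $\xi_t=G_t-\bar G(\theta_{t-1})$, and define $\zeta_t$ by $(\theta_{t-1}-\theta_t)/\eta_t=G_t+\zeta_t$. The projection term satisfies $|\zeta_t|\le|G_t|$. For large $t$ and $n$, it vanishes unless $|\Delta_{t-1}|\ge\frac12\mathrm{dist}(\theta^*,\partial\Theta)$. Markov's inequality gives $\mathbb E|\zeta_t|=O(t^{-2/3})$. Now

$$
H\sum_{t=1}^n\Delta_{t-1}+\sum_{t=1}^n\xi_t
=\sum_{t=1}^n\frac{\Delta_{t-1}-\Delta_t}{\eta_t}-\sum_{t=1}^n\zeta_t-\sum_{t=1}^n\big(\bar G(\theta_{t-1})-H\Delta_{t-1}\big).
$$

After summation by parts, the first sum on the right has norm at most

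$$
\frac{|\Delta_0|}{\eta_1}+\frac{|\Delta_n|}{\eta_n}+\sum_{t<n}|\Delta_t|\big(\eta_{t+1}^{-1}-\eta_t^{-1}\big),
$$

whose mean is $O(n^{1/3})$. The second sum is also $O(n^{1/3})$ in $L^1$. By (10), the third is $O(n^{1/3}+\epsilon n^{2/3})=O(n^{1/3})$ in $L^1$. Hence

$$
\sqrt n(\hat\theta_n-\theta')=-H^{-1}n^{-1/2}\sum_{t=1}^n\xi_t+O_{L^1}(n^{-1/6}).\tag{11}
$$

**Noise.** Under $\mathcal I$ and at parameter $\theta^*$, the chain $X$ is stationary and independent of $Y$, by the proof of Observation 1. The update then has mean zero and covariance

$$
\mathbb E\,\mathrm{Cov}\big(s(X_Y)\mid X\big)=\langle s,s\rangle-\sum_{i,j}w_iw_j\langle s,P^{|i-j|}s\rangle=H .
$$

By (A1) and (A2), the conditional covariance of $\xi_t$ is therefore $H+O(|\Delta_{t-1}|+\epsilon)$. The $\xi_t$ are bounded martingale differences, so the central limit theorem for martingale arrays and (11) give the limit $\mathcal N(0,H^{-1})$. Condition (3) is checked in App. E. ∎

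## C An Information Bound for Adaptive Calls

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose that the observations have a positive density whose logarithm has two bounded derivatives in $t\in[-r,r]$, and let $F(t)$ be its Fisher information. Then every statistic $S$ and constant $a$ satisfy

$$
\sup_{|t|\le r}\mathbb E_t(S-at)^2\ge\frac{a^2}{\sup_{|t|\le r}F(t)+\pi^2/r^2}.\tag{12}
$$

This is the case of the prior $r^{-1}\cos^2(\pi t/2r)$.

**Lemma.** *Let $\mathcal I_t$ be instances with true parameter $\theta^*+t\delta$, with $\mathcal I_0=\mathcal I$ and $\mathrm{dist}(\mathcal I_t,\mathcal I)=O(|t|)$. Suppose that their data and transition laws have log-densities, relative to $t=0$, with two uniformly bounded derivatives in $t$. Let $i_0>0$ and $V(\vartheta,x)$ be the Fisher informations at $t=0$ of a data sample and of a call. If $\bar V\ge0$ and a learner with budget $k$ satisfies*

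$$
W_n:=\Big(\frac1n\sum_iV(\vartheta_i,U_i)-k\bar V\Big)_+\to0
$$

*in probability under $\mathcal I$, then $R(v)\ge(v^\top\delta)^2/(i_0+k\bar V)$.*

*Proof.* The observations are the learner's random seed, the data, and the sampler's answers. Each query, and the decision to stop, is a function of earlier observations. The likelihood ratio $\Lambda_t$ is therefore a product of at most $(k+1)n$ factors, one for each data sample and each answer.

Under $\mathcal I$, each factor has conditional mean $1$ and equals $1+O(|t|)$. Fix $B>0$ and let $|t|\le r=B/\sqrt n$. Then

$$
\mathbb E_0\Lambda_t^2\le(1+Ct^2)^{(k+1)n}=O(1).
$$

Since $W_n$ is bounded, Cauchy–Schwarz gives $\mathbb E_tW_n\to0$ uniformly in $|t|\le r$.

Under $\mathcal I_t$, the scores of the factors are martingale differences. Their conditional variances differ by $O(|t|)$ from those at $t=0$. The total Fisher information is thus at most

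$$
n\big(i_0+k\bar V+\mathbb E_tW_n+O(|t|)\big)=n\big(i_0+k\bar V+o(1)\big).
$$

Let $a=v^\top\delta$, and let $S$ be $v^\top(\hat\theta_n-\theta^*)$ clipped to $[-|a|r,|a|r]$. For $|t|\le r$,

$$
n(S-at)^2\le\min\Big\{4a^2B^2,\ n\big(v^\top(\hat\theta_n-\theta^*-t\delta)\big)^2\Big\}.
$$

For $M$ large enough in terms of $B$, all these instances enter the supremum in (2), and $M\ge4a^2B^2$. So (12) gives $R(v)\ge a^2/(i_0+k\bar V+\pi^2/B^2)$. Let $B\to\infty$. ∎

## D Derivation of the Risk of the Optimal Learner

*Proof of Observation 3(ii).* We work along a sequence of instances as in App. B.

**Stage 1.** By (11) with sample size $n_1$, we have $\mathbb E|\tilde\theta-\theta'|=O(n^{-3/8})$. The same bound holds for $|\tilde\theta-\theta^*|$.

**Stage 2.** The length $T$ has mean $k/2$ and generating function

$$
\mathbb E\lambda^T=\frac{1+\lambda}2\cdot\frac{1-\rho}{1-\rho\lambda}=1-\beta_k(\lambda).
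$$

So $m(x)=\mathbb E[s(X_T)\mid X_0=x]$ for a chain driven by $P$. By the law of large numbers, the stage is skipped with probability tending to zero.

Couple the stage, one draw at a time, with an ideal version that uses $p$, $P$ and $s$. Given $\tilde\theta$, the states of the two versions differ with probability at most $Cn_2(|\tilde\theta-\theta^*|+\epsilon)+o(1)$. The mean of this bound tends to zero. When the states agree, the two histograms differ uniformly by $O(|\tilde\theta-\theta^*|)$.

For i.i.d. pairs with a square-integrable response, histogram regression on cubes of side $h$ is consistent in mean integrated squared error whenever $h\to0$ and $n_2h^\nu\to\infty$. This holds for every distribution of the pairs (Györfi et al., 2002, Theorem 4.2). Applying it to the ideal version gives $\|\hat m-m\|_{L^2(p)}\to0$ in probability. Also, $\hat m$ is uniformly bounded.

**Stage 3.** Condition on the first two stages. The variables $Z$ are then i.i.d. and uniformly bounded. Put $z(x)=\mathbb E[Z\mid X_0=x]$ and $A=\mathrm{Cov}_{p'}(z,s_{\theta'})$.

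In $Z$, the coefficients of $\tilde s$ sum to zero, and so do those of $\hat m$. Stationarity therefore gives $\int z\,dp'_{\tilde\theta}=0$, whatever the error in $\hat m$. By (9),

$$
\mathbb EZ=-A(\tilde\theta-\theta')+O(|\tilde\theta-\theta'|^2).
$$

Moreover, $\hat A-A=O_{\mathbb P}(n^{-1/2}+|\tilde\theta-\theta'|)=O_{\mathbb P}(n^{-3/8})$.

The law of $(X_0,\dots,X_k)$ is within $O(|\tilde\theta-\theta^*|+\epsilon)$, in total variation, of the stationary law of $P$. Under the latter, $Z-Z^*$ has $L^2$ norm at most $2\|\tilde s-s\|_\infty+2\|\hat m-m\|_{L^2(p)}$. By (6), $A$, $\hat A$ and $\mathrm{Cov}(Z)$ all converge to $J_k$ in probability. With probability tending to one, $\hat A$ is invertible and

$$
\hat\theta_n-\theta'=\hat A^{-1}(\bar Z-\mathbb EZ)+\hat A^{-1}\Big[(\hat A-A)(\tilde\theta-\theta')+O(|\tilde\theta-\theta'|^2)\Big].
$$

The second term is $O_{\mathbb P}(n^{-3/4})$. The third group has $n(1-o(1))$ samples, so Lindeberg's theorem, applied conditionally, gives $\sqrt n(\bar Z-\mathbb EZ)\Rightarrow\mathcal N(0,J_k)$. Hence $\sqrt n(\hat\theta_n-\theta')\Rightarrow\mathcal N(0,J_k^{-1})$. Condition (3) is checked in App. E. ∎

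## E Verification of the Equilibrium Condition

For Algs. 1 and 2, the first limit in (3) follows from the bounds on $\Delta_t$ and $\tilde\theta$ above. We now assume that limit and verify the second.

**Short chains.** Suppose that $U$ is obtained from a data sample $x$ by $j\le k$ steps at parameter $\vartheta$. By (A2), the conditional mean of $z(U)$ is $P^jz(x)+O(|\vartheta-\theta^*|)$. Grouped by chain, the deviations from these means are bounded martingale differences, so their sum is $o_{\mathbb P}(n)$. Since $\mathbb E_pP^jz=\mathbb E_pz$, the law of large numbers for the data and labels gives (3). This covers Alg. 1, CD with a fixed number of passes, and the third stage of Alg. 2. The first two stages of Alg. 2 make only $o(n)$ calls.

**Persistent chains.** If $P$ is uniformly ergodic, then $z-\mathbb E_pz=\chi-P\chi$ for the bounded function $\chi=\sum_{j\ge0}(P^jz-\mathbb E_pz)$. Along one persistent chain,

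$$
z(U_i)-\mathbb E_pz=\big[\chi(U_i)-\chi(U_{i+1})\big]+\big[\chi(U_{i+1})-P_{\vartheta_i}\chi(U_i)\big]+(P_{\vartheta_i}-P)\chi(U_i).
$$

The first terms telescope, the second are bounded martingale differences, and the third are $O(|\vartheta_i-\theta^*|)$. Summing over a fixed number of chains gives (3).
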